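\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MPoS}{\mathrm{MPoS}}
\newcommand{\MPoA}{\mathrm{MPoA}}

\begin{document}

\title{Myopic Network Design Games on General and Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study undirected network design games with fair cost sharing in which $n$ players with arbitrary source--target pairs arrive one at a time, and each takes a path that is cheapest for her on arrival.
If all players have the same target, a suitable order of arrival is known to give a network within a factor $4$ of the optimum. Mamageishvili and Mihal\'ak asked what the best order achieves in general games.
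We show that this ratio, the myopic sequential price of stability, is $\Theta(\sqrt n)$ in the worst case, and that every order achieves $O(\sqrt{n\log n})$.
Our main result is that large clique minors are the only source of such polynomial inefficiency. On a graph with Hadwiger number $h$, every order gives a network within a factor $O(h^2\log^7 n)$ of the optimum, whereas for suitable costs and terminals every order loses a factor $\Omega(\min\{h,\sqrt n\})$.
Hence myopic play has a polylogarithmic guarantee on a class of graphs if and only if the class excludes some fixed minor, as planar graphs do.
The same dichotomy holds for the Nash equilibria reached by improving moves after the arrivals.
Finally, we show that the factor $h^2$ cannot be replaced by $h^{1.02}$, whatever the power of the logarithm.
\end{abstract}

\section{Introduction}

In a network design game, each of $n$ players wants to join two vertices $s_i$ and $t_i$ of an undirected graph with edge costs. She does so by choosing a path, and the cost of every edge is split evenly among the players whose paths contain it. The game is called \emph{multicast} if all the targets $t_i$ coincide, and \emph{general} if the pairs are unrestricted.

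Anshelevich et al.~\cite{original} showed that the worst Nash equilibrium can cost $n$ times as much as an optimum network, while the best one costs at most $H_n=1+\frac12+\cdots+\frac1n$ times as much. Neither bound tells us which network the players actually build when they start with nothing. To address this, Chekuri et al.~\cite{chekuri} let the players arrive in sequence, each choosing \emph{myopically} a path that is cheapest given the paths of her predecessors. For multicast games, Charikar et al.~\cite{charikar} bounded the resulting cost by $O(\log^2 n)$ times the optimum for every order of arrival, and by $O(\log^3 n)$ times the optimum if the players afterwards move to a Nash equilibrium. Chawla et al.~\cite{chawla} considered departures as well, again with a common target.

Mamageishvili and Mihal\'ak~\cite{ring} proposed to look at the best order of arrival. This models a weak authority, which can schedule the players but cannot influence their choices. They called the ratios obtained for the best and the worst order the \emph{myopic sequential price of stability} and \emph{of anarchy}. In multicast games the former is at most $4$, which follows from a result of Bil\`o et al.~\cite{ignorance} and has a short proof in~\cite{ring}. For multicast games on a ring, the value $\frac43$ conjectured in~\cite{ring} was recently confirmed by Senge~\cite{senge}. So with a common target, scheduling alone is enough to obtain a network of nearly optimal cost. The paper~\cite{ring} ends by asking for bounds in general games. We are not aware of any earlier upper bound for such games that improves on the trivial $n$, for either ratio, even on planar graphs.

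The closest well-understood process with arbitrary pairs is the greedy algorithm for online Steiner forest, in which an edge becomes free once it has been bought. Awerbuch et al.~\cite{aab} proved that it is $O(\log^2 n)$-competitive, and Gholami et al.~\cite{gholami} recently determined its ratio to be $\Theta(\log n\log\log n)$. These analyses use girth arguments: a chain of connected pairs is connected for free, so the pairs that pay a lot cannot form short cycles. With fair sharing, an edge with one user is still sold at half price, and such arguments are not available.

In this paper we answer the question of~\cite{ring}, and we determine the topologies on which myopic play is efficient. In general games the myopic sequential price of stability is $\Theta(\sqrt n)$ in the worst case (Section~\ref{sec:pos}), and the myopic sequential price of anarchy is $O(\sqrt{n\log n})$ (Section~\ref{sec:poa}). Thus control over the order improves the worst-case guarantee by a factor of at most $O(\sqrt{\log n})$. Our main result concerns a graph with \emph{Hadwiger number} $h$, that is, a graph whose largest complete minor is $K_h$. Maximized over all edge costs and all choices of at most $n$ terminal pairs in this graph, both prices lie between
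\[
\Omega\bigl(\min\{h,\sqrt n\}\bigr)\qquad\text{and}\qquad O\bigl(h^2\log^7 n\bigr).
\]
The upper bound is proved in Section~\ref{sec:minor} and does not depend on the number of vertices. It gives a polylogarithmic guarantee, of the kind known for a common target, for arbitrary pairs and every order on planar graphs, on graphs of bounded genus or bounded treewidth, and on every other class that excludes a fixed minor. On every remaining class, the worst-case ratio is $\Theta(\sqrt n)$ even for the best order. We also show that the dependence on $h$ has to be superlinear.

The difficulty in the upper bound is that the metric seen by the players changes with every arrival. Tools for minor-free graphs such as shortest-path separators are built for one fixed metric. We use the paths created during the process instead, and count the pairs of them that meet. Few pairs can meet, because each meeting shortens a distance between a terminal and the earlier path. On the other hand, if there are many paths between few terminals, then many pairs must meet, or else we find a large clique minor.

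\section{Preliminaries}

A \emph{network design game} consists of a finite undirected graph $G=(V,E)$, edge costs $c_e\ge0$, and $n$ players. Player $i$ has \emph{terminals} $s_i,t_i$ in the same component of $G$, and her strategies are the $s_i$-$t_i$ paths. If $n_e$ players use the edge $e$, each of them pays $c_e/n_e$ for it. For a subgraph $F$ we write $c(F)$ for the total cost of its edges. The \emph{cost} of a strategy profile is the cost of the union of its paths. The minimum cost is denoted by $\OPT$, and it is attained by a forest. We assume $\OPT>0$, since otherwise myopic players pay nothing. The \emph{potential} of a profile is $\Phi=\sum_e c_eH_{n_e}$, where $H_0=0$. It is at least the cost of the profile, and it decreases whenever a player makes an \emph{improving move}, that is, switches to a path that is cheaper for her~\cite{original}.

In a \emph{run}, the players arrive in some order, and each picks a best response in the game formed by herself and the earlier players. The \emph{myopic sequential price of anarchy} of a game is the largest cost of a run divided by $\OPT$, and the \emph{myopic sequential price of stability} is the smallest. Their suprema over all games on $G$ with at most $n$ players are denoted by $\MPoA(G,n)$ and $\MPoS(G,n)$. Ties play no role: our upper bounds hold however they are broken, and in our lower bounds best responses are unique. In asymptotic bounds $n\ge2$, and hidden constants are absolute unless we say otherwise.

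A \emph{$K_k$ minor} of $G$ is a family of $k$ disjoint connected vertex sets, called \emph{branch sets}, any two of which are joined by an edge. The Hadwiger number of $G$ is the largest $k$ for which such a family exists. It is at least $2$, as our graphs have at least one edge.

Given a run, we number the players $1,\ldots,n$ in the order of arrival. Let $P_i$ be the path of player $i$, and let $A$ and $\Phi$ be the cost and the potential of the final profile. For $1\le i\le n+1$ define edge lengths
\[
\ell_i(e)=\frac{c_e}{1+|\{j<i: e\in P_j\}|},
\]
and let $d_i$ be the shortest-path distance for $\ell_i$. Then $\ell_1=c$ and $d_1\ge d_2\ge\cdots$. The \emph{payment} of player $i$ on arrival, and the \emph{drop} that she causes, are
\[
S_i=\ell_i(P_i)=d_i(s_i,t_i)\qquad\text{and}\qquad \Delta_i=\ell_i(P_i)-\ell_{i+1}(P_i).
\]
The first lemma collects elementary facts, versions of which underlie the analyses of multicast games in~\cite{charikar,chekuri,ring}.

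\begin{lemma}\label{lem:basic}
In every run,
\begin{enumerate}
\item[(a)] $d_{i+1}(s_i,t_i)\le S_i-\Delta_i$ and $0\le\Delta_i\le S_i\le d_1(s_i,t_i)\le\OPT$ for all $i$;
\item[(b)] $A\le 2\sum_i\Delta_i$;
\item[(c)] $\sum_i S_i=\Phi\le H_nA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions. An edge $e$ contributes $c_e/j$ to the payment of its $j$-th user, and $c_e/j-c_e/(j+1)$ to her drop. If $e$ ends with $n_e\ge1$ users, these contributions add up to $c_eH_{n_e}\le c_eH_n$ and to $c_en_e/(n_e+1)\ge c_e/2$, respectively.
\end{proof}

The second lemma rounds the terminals to a small set, one scale at a time, as is usual for online Steiner problems~\cite{aab}.

\begin{lemma}\label{lem:net}
Fix a run and $b>0$. There is a set $Y$ of at most $\min\{2n,\,24\,\OPT/b\}$ vertices such that every player $i$ with $\Delta_i>b$ has two distinct vertices $x_i,y_i\in Y$ with
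\begin{equation}\label{eq:net}
d_{i+1}(x_i,y_i)\le\min\{S_i,\ d_i(x_i,y_i)\}-b/2 .
\end{equation}
\end{lemma}

\begin{proof}
We consider only players with $\Delta_i>b$, and only their terminals. Let $T$ be a tree of an optimum forest that contains the terminals of such a player. Then $c(T)\ge d_1(s_i,t_i)>b$. Traverse $T$ by a closed walk of cost $2c(T)$, and give each terminal in $T$ the position in $[0,2c(T)]$ of its first visit. Split this range into $\lceil16c(T)/b\rceil\le24c(T)/b$ intervals of length at most $b/8$. From each interval that contains a terminal, put one terminal into $Y$. Doing this for all such trees gives a set of the required size.

Choose $x_i,y_i\in Y$ with $d_1(s_i,x_i)\le b/8$ and $d_1(t_i,y_i)\le b/8$. Distances never increase, so $d_i(x_i,y_i)\ge S_i-b/4$ and $d_{i+1}(x_i,y_i)\le S_i-\Delta_i+b/4\le S_i-3b/4$. This gives~\eqref{eq:net}, which in turn implies $x_i\ne y_i$.
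\end{proof}

\paragraph{Note on related concepts.}
Our players do not anticipate later arrivals, and the outcome of a run need not be a Nash equilibrium. In the \emph{two-phase} model of~\cite{charikar,chekuri}, a run is followed by improving moves until an equilibrium is reached. These moves decrease the potential, so by Lemma~\ref{lem:basic}(c) the equilibrium costs at most $H_nA$. Every upper bound below therefore holds in the two-phase model with one more factor $H_n$. The lower bounds hold there unchanged.

\section{Myopic Sequential Price of Stability for General Games}\label{sec:pos}

We begin with the lower bound. Call a game \emph{rigid} if its players have pairwise edge-disjoint \emph{designated} paths $R_1,\ldots,R_n$ such that every $s_i$-$t_i$ path other than $R_i$ costs more than $2c(R_i)$.

\begin{lemma}\label{lem:rigid}
In a rigid game, every run ends in the profile $(R_1,\ldots,R_n)$, and at no time does a player have an improving move.
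\end{lemma}

\begin{proof}
Suppose that all players who are present, other than $i$, use their designated paths. Then each edge has at most one user other than $i$. So player $i$ pays $c(R_i)$ on $R_i$, and at least $c(Q)/2>c(R_i)$ on any other path $Q$. The claim follows by induction on the number of arrivals.
\end{proof}

The next example is an analogue of the high-girth example of Chen et al.~\cite{crv}, where bought edges are free. When they are sold at half price, girth four suffices, and so the graph can be dense.

\begin{theorem}\label{thm:lower}
If $G$ has Hadwiger number $h$, then $\MPoS(G,n)\ge\frac12\min\{\lfloor h/2\rfloor,\lfloor\sqrt n\rfloor\}$.
\end{theorem}

\begin{proof}
Let $r=\min\{\lfloor h/2\rfloor,\lfloor\sqrt n\rfloor\}$. Take $2r$ branch sets of a $K_h$ minor, and call $r$ of them left and the others right. Give cost $0$ to the edges of a spanning tree of each of these sets. For each left set and each right set, select one edge between them and give it cost $1$. All remaining edges cost $3$. There is one player for each of the $r^2$ selected edges. Its ends are her terminals, and the edge itself is her designated path.

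Any other path between her terminals either contains an edge of cost $3$, or yields a walk between the ends of an edge of $K_{r,r}$ that avoids this edge. In both cases it costs at least $3$. Hence the game is rigid, and every run costs $r^2$. The zero-cost trees together with a spanning tree of $K_{r,r}$ connect all terminals, so $\OPT\le2r-1$.
\end{proof}

This game has a Nash equilibrium of cost at most $H_n\OPT$~\cite{original}. By Lemma~\ref{lem:rigid}, however, every schedule of myopic arrivals and improving moves that starts from the empty network ends at cost $r^2$.

We now give a matching upper bound in terms of $n$. We adapt the telescoping argument of~\cite{ring}, replacing the tour of the optimum tree by a short path through points in a square. The path comes from the classical strip method~\cite{few}.

\begin{theorem}\label{thm:pos}
Every game with $n$ players has an order of arrival for which every run costs at most $(8\sqrt n+10)\OPT$. Consequently $\sup_G\MPoS(G,n)=\Theta(\sqrt n)$.
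\end{theorem}

\begin{proof}
We treat the trees of an optimum forest one after another. Let $T$ be one of them, and suppose that it contains the terminals of $q\ge1$ players. Put $a=2c(T)$. A closed walk around $T$ gives each vertex $v$ of $T$ a position $\tau(v)\in[0,a]$ such that $d_1(u,v)\le|\tau(u)-\tau(v)|$. Represent player $i$ by the point $z_i=(\tau(s_i),\tau(t_i))\in[0,a]^2$.

Cut the square into $g=\lceil\sqrt q\rceil$ horizontal strips of equal height. Let the players arrive strip by strip from the bottom, going alternately from left to right and from right to left. The horizontal distances between consecutive points add up to at most $ga$, and the vertical ones to at most $(q+g)a/g$. The sum of the distances $\|z_{i+1}-z_i\|_1$ is therefore at most $(2\sqrt q+2)a$.

For consecutive players $i$ and $i+1$ of $T$, Lemma~\ref{lem:basic}(a) gives
\[
S_{i+1}\le d_{i+1}(s_i,t_i)+\|z_{i+1}-z_i\|_1\le S_i-\Delta_i+\|z_{i+1}-z_i\|_1 .
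\]
Add these inequalities. The first player of $T$ pays at most $c(T)$, and the drop of the last one is at most her payment. Hence the drops of the players of $T$ add up to at most $c(T)+(2\sqrt q+2)a=(4\sqrt q+5)c(T)$. Summing over the trees and using Lemma~\ref{lem:basic}(b) proves the first statement. The second follows from Theorem~\ref{thm:lower} applied to complete graphs.
\end{proof}

\section{Myopic Sequential Price of Anarchy for General Games}\label{sec:poa}

An arbitrary order has almost the same guarantee as the best one.

\begin{theorem}\label{thm:poa}
For every graph $G$ we have $\MPoA(G,n)=O(\sqrt{n\log n})$.
\end{theorem}

\begin{proof}
Fix a run, and scale the costs so that $\OPT=1$. For $\sigma,b>0$, we count the players with $S_i\le\sigma$ and $\Delta_i>b$ using Lemma~\ref{lem:net}. If $j$ of them have the same pair $\{x_i,y_i\}$, then by~\eqref{eq:net} the distance of this pair is at most $\sigma-jb/2$ after the last of them has arrived. Thus $j\le2\sigma/b$. There are at most $(24/b)^2/2$ pairs, so the number of these players is at most $576\sigma/b^3$.

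It follows that every set $J$ of at most $q$ players with payments at most $\sigma$ satisfies
\begin{equation}\label{eq:cube}
\sum_{i\in J}\Delta_i\le\int_0^\infty\min\{q,\,576\sigma/b^3\}\,\mathrm{d}b\le13\,(q^2\sigma)^{1/3}.
\end{equation}
Put $\sigma_j=2^j\Phi/n$. Let $J_0$ consist of the players with $S_i\le\sigma_0$, and for $j\ge1$ let $J_j$ consist of those with $\sigma_{j-1}<S_i\le\sigma_j$. The payments add up to $\Phi$, so $|J_j|\le2^{1-j}n$ for all $j\ge0$. By~\eqref{eq:cube} and Lemma~\ref{lem:basic},
\[
A\le26\sum_{j\ge0}\bigl(2^{2-j}n\Phi\bigr)^{1/3}=O\bigl((nH_nA)^{1/3}\bigr).
\]
Hence $A^2=O(nH_n)$.
\end{proof}

\section{Myopic Sequential Prices of Anarchy/Stability on Minor-Free Graphs}\label{sec:minor}

The lower bound of Theorem~\ref{thm:lower} uses a large clique minor. In this section we show that every polynomial lower bound has to use one.

\subsection{Upper bound for every order of arrival}

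\begin{theorem}\label{thm:main}
If $G$ has Hadwiger number $h$, then $\MPoA(G,n)=O(h^2\log^7n)$.
\end{theorem}

In the proof of Theorem~\ref{thm:poa} we let every pair of vertices of $Y$ lose distance separately, which gives a count quadratic in $|Y|$. The following proposition shows that the count is nearly linear when a minor is excluded. It does not refer to the game.

\begin{proposition}\label{prop:drops}
Let $G$ have no $K_k$ minor, where $k\ge2$. Let $\ell_1\ge\ell_2\ge\cdots$ be any non-negative length functions on its edges, with distances $d_1\ge d_2\ge\cdots$. Let $Y$ be a set of $N\ge2$ vertices, and let $\delta>0$ and $\alpha\ge1$. Suppose that for every $i$ in a finite set $I$ of indices there are $x_i,y_i\in Y$ with
\begin{equation}\label{eq:drop}
d_{i+1}(x_i,y_i)\le\alpha\delta\qquad\text{and}\qquad d_{i+1}(x_i,y_i)\le d_i(x_i,y_i)-\delta .
\end{equation}
Then $|I|=O(k^2\alpha^2N\log^4N)$.
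\end{proposition}

We prove the proposition with three lemmas. For $i\in I$, fix an $x_i$-$y_i$ path $W_i$ in $G$ that is shortest for $\ell_{i+1}$. Two paths \emph{meet} if they have a common vertex. Let $M$ be the multigraph on $Y$ with one edge $x_iy_i$ for each $i\in I$. We identify this edge with $i$. By~\eqref{eq:drop}, $M$ has no loops. For $X\subseteq Y$, let $m(X)$ be the number of edges of the induced multigraph $M[X]$.

The first lemma says that a path is met by few later ones. It uses evenly spaced \emph{portals} on a path, a device familiar from planar distance oracles~\cite{thorup}. We do not need the path to remain shortest, only to remain short.

\begin{lemma}\label{lem:few}
For every $X\subseteq Y$ and $j\in I$, there are at most $30\alpha^2|X|$ edges $i>j$ of $M[X]$ such that $W_i$ meets $W_j$.
\end{lemma}

\begin{proof}
Group the vertices of $W_j$ by their $\ell_{j+1}$-distance from $x_j$ along $W_j$, using intervals of length $\delta/4$. There are at most $4\alpha+1\le5\alpha$ non-empty groups. Choose one vertex from each, and call it the portal of the group. For every $i>j$, each vertex of $W_j$ is within $d_{i+1}$-distance $\delta/4$ of its portal.

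Let $i>j$ be an edge of $M[X]$ such that $W_i$ contains a vertex $v$ of $W_j$, and let $p$ be the portal of $v$. Since $v$ lies on an $x_i$-$y_i$ path that is shortest for $\ell_{i+1}$,
\begin{align*}
d_{i+1}(x_i,p)+d_{i+1}(y_i,p)&\le d_{i+1}(x_i,y_i)+\delta/2\\
&\le d_i(x_i,y_i)-\delta/2\ \le\ d_i(x_i,p)+d_i(y_i,p)-\delta/2 .
\end{align*}
So some $z\in\{x_i,y_i\}$ satisfies $d_{i+1}(z,p)\le d_i(z,p)-\delta/4$. Going through $v$ also shows that $d_{i+1}(z,p)\le\alpha\delta+\delta/4$. Charge $i$ to the pair $(z,p)$.

After the first charge to $(z,p)$, the distance between $z$ and $p$ is at most $\alpha\delta+\delta/4$. It never increases, and it falls by at least $\delta/4$ with each further charge. Thus $(z,p)$ is charged at most $4\alpha+2\le6\alpha$ times. There are at most $5\alpha|X|$ such pairs.
\end{proof}

The second lemma finds a dense part of $M$ in which all pairs can be routed without overusing any edge. The part is chosen by maximizing a weighted density, in the manner of Koml\'os and Szemer\'edi~\cite{ks}. For the routing we use the following theorem of Leighton and Rao~\cite{lr}. There is an absolute constant $c_0>0$ with this property. If every cut $(U,\overline U)$ of a multigraph on $\nu\ge2$ vertices has at least $\gamma|U||\overline U|$ edges, then $c_0\gamma/\log_2\nu$ units of flow can be sent simultaneously between all unordered pairs of vertices, with at most one unit on each edge in total.

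\begin{lemma}\label{lem:route}
If $I\ne\emptyset$, then there is a non-empty set $X\subseteq Y$ with $m(X)/|X|\ge|I|/(2N)$, and for all $x,y\in X$ there is a random connected subgraph $Q_{xy}$ of $M[X]$, such that:
\begin{enumerate}
\item[(a)] $Q_{xy}$ contains $x$, $y$ and at least one edge;
\item[(b)] if $x$ and $y$ are chosen independently and uniformly from $X$, then each edge of $M[X]$ lies in $Q_{xy}$ with probability at most $\rho/m(X)$, where $\rho=O(\log^2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=\log_2N\ge1$. Choose a non-empty $X\subseteq Y$ that maximizes
\[
\frac{m(X)}{|X|\,(L+\log_2|X|)} .
\]
Let $\psi$ be the maximum, and let $\nu=|X|$. Comparison with $Y$ gives $\psi\ge|I|/(2LN)>0$, and so $\nu\ge2$. We have $\psi L\nu\le m(X)\le2\psi L\nu$. In particular, $m(X)/\nu\ge|I|/(2N)$.

Let $U\subseteq X$ with $1\le|U|\le\nu/2$. By maximality,
\[
m(U)\le\psi|U|(L+\log_2\nu-1)\qquad\text{and}\qquad m(X\setminus U)\le\psi(\nu-|U|)(L+\log_2\nu).
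\]
Subtracting both from $m(X)=\psi\nu(L+\log_2\nu)$ shows that at least $\psi|U|$ edges join $U$ to $X\setminus U$. Hence all degrees in $M[X]$ are at least $\psi$, and the theorem of Leighton and Rao applies to $M[X]$ with $\gamma=\psi/\nu$. It lets us send $f=c_0\psi/(\nu L)$ units between every pair.

For $x\ne y$, decompose the flow of this pair into paths, and let $Q_{xy}$ be one of these paths, chosen with probability proportional to its flow. Let $Q_{xx}$ be a uniformly random edge of $M[X]$ at $x$. For random $x$ and $y$, a fixed edge lies in $Q_{xy}$ with probability at most
\[
\frac{2}{\nu^2f}+\frac{2}{\nu^2\psi}
=\frac{2L}{c_0\psi\nu}+\frac{2}{\psi\nu^2}
\le\frac{4L^2/c_0+4L}{m(X)} . \qedhere
\]
\end{proof}

The third lemma says that random routes in a minor-free graph must meet fairly often. The idea of extracting a minor from a flow is due to Biswal et al.~\cite{blr}, and the argument with a subcubic graph follows Korhonen and Lokshtanov~\cite{kl}. We include a proof of the version that we need.

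\begin{lemma}\label{lem:many}
Let $G$ have no $K_k$ minor, where $k\ge2$, and let $X$ be a non-empty set of its vertices. For all $x,y\in X$, let $Z_{xy}$ be a random connected subgraph of $G$ that contains $x$ and $y$. Let $Z$ be $Z_{xy}$ for independent uniform $x,y\in X$. Then two independent copies of $Z$ have a common vertex with probability greater than $1/(90k^2)$.
\end{lemma}

\begin{proof}
We first define a graph $\Gamma$. Take disjoint trees $T_1,\ldots,T_k$, each consisting of a path on $k-1$ vertices with one pendant vertex attached to each of them. Name the pendant vertices of $T_a$ as $u_{ab}$, $b\ne a$. For all $a<b$ add the edge $u_{ab}u_{ba}$, which we call a \emph{link}. Then $\Gamma$ has maximum degree at most $3$ and fewer than $\frac52k^2$ edges.

Map each vertex $v$ of $\Gamma$ to an independent uniform vertex $\varphi(v)\in X$. Orient the edges of $\Gamma$ arbitrarily. For each edge $f=(u,v)$, sample $Z_f$ from the distribution of $Z_{\varphi(u)\varphi(v)}$, using an independent random seed for each edge. For two edges $f,g$ without a common end, consider the bad event that $Z_f$ and $Z_g$ have a common vertex. Here $Z_f$ and $Z_g$ are independent copies of $Z$. So if the lemma fails, every bad event has probability at most $1/(90k^2)$.

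The event of $f$ and $g$ is determined by their two seeds and by the images of their four ends. It is therefore mutually independent of all bad events whose edges avoid these four vertices. The number of remaining bad events, including itself, is at most $4\cdot3\cdot\frac52k^2=30k^2$. As $\mathrm{e}\cdot30k^2/(90k^2)<1$, the symmetric Lov\'asz local lemma~\cite{alonspencer} gives an outcome in which no bad event occurs.

In this outcome, let $V_a$ be the vertex set of the union of the subgraphs $Z_f$ over the edges $f$ of $T_a$. Each $V_a$ is connected, and the sets $V_a$ are pairwise disjoint. If $f$ is the link $u_{ab}u_{ba}$, then $Z_f$ intersects both $V_a$ and $V_b$. It therefore contains a path from $V_a$ to $V_b$ whose interior avoids these two sets. Moreover, $Z_f$ is disjoint from all the other sets $V_{a'}$, and from $Z_g$ for every other link $g$. Add the interior of each of these paths to one of the two sets that it joins. We obtain a $K_k$ minor of $G$, a contradiction.
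\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drops}]
Assume $I\ne\emptyset$, and take $X$, $Q_{xy}$ and $\rho$ from Lemma~\ref{lem:route}. Let $Z_{xy}$ be the union of the paths $W_i$ over the edges $i$ of $Q_{xy}$. This is a connected subgraph of $G$ that contains $x$ and $y$, so Lemma~\ref{lem:many} applies.

Count the ordered pairs $(i,j)$ of edges of $M[X]$ for which $W_i$ meets $W_j$, allowing $i=j$. Applying Lemma~\ref{lem:few} to the smaller index shows that their number is at most
\[
m(X)+2\cdot30\alpha^2|X|\,m(X)\le61\alpha^2|X|\,m(X).
\]
Two independent copies of $Z$ can have a common vertex only if, for one of these pairs, the first was built from a subgraph containing the edge $i$ and the second from a subgraph containing the edge $j$. For a fixed pair this has probability at most $(\rho/m(X))^2$. Therefore
\[
\frac1{90k^2}<61\alpha^2\rho^2\,\frac{|X|}{m(X)}\le122\,\alpha^2\rho^2\,\frac{N}{|I|}.
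\]
Since $\rho=O(\log^2N)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run. Call player $i$ \emph{regular} if $S_i\le4H_n\Delta_i$. By Lemma~\ref{lem:basic}(c), the drops of the other players add up to at most $\sum_iS_i/(4H_n)\le A/4$. By Lemma~\ref{lem:basic}(b), it follows that
\begin{equation}\label{eq:regular}
A\le4\sum_{i\text{ regular}}\Delta_i .
\end{equation}
For $b=\OPT/2^j$ with $j=1,\ldots,\lceil\log_2n\rceil$, let $I_b$ be the set of regular players with $b<\Delta_i\le2b$. No drop exceeds $\OPT$, so each regular player outside these sets has drop at most $\OPT/n$. Together such players contribute at most $\OPT$ to the sum in~\eqref{eq:regular}.

Consider a non-empty set $I_b$, and take $Y$ and the pairs $x_i,y_i$ from Lemma~\ref{lem:net}. Each $i\in I_b$ has $S_i\le8H_nb$. Hence~\eqref{eq:net} implies~\eqref{eq:drop} with $\delta=b/2$ and $\alpha=16H_n$. We apply Proposition~\ref{prop:drops} with $k=h+1$. Since $2\le|Y|\le\min\{2n,\,24\,\OPT/b\}$, we get
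\[
\sum_{i\in I_b}\Delta_i\le2b\,|I_b|
=O\Bigl(b\cdot h^2H_n^2\cdot\frac{\OPT}{b}\cdot\log^4n\Bigr)
=O(h^2\log^6n)\,\OPT .
\]
Summing over the $\lceil\log_2n\rceil$ values of $b$ and using~\eqref{eq:regular} completes the proof.
\end{proof}

Some dependence on $n$ is necessary in Theorem~\ref{thm:main}. With a common target and a fixed rule for ties, myopic play is a deterministic online Steiner tree algorithm. Every such algorithm loses a factor $\Omega(\log n)$ on the series-parallel graphs of Imase and Waxman~\cite{iw}.

We can now state the dichotomy. The class of graphs in it need not be closed under any operation.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal G$ be a class of graphs, and consider all games on graphs of $\mathcal G$ with at most $n$ players.
\begin{enumerate}
\item[(a)] If some fixed graph is not a minor of any member of $\mathcal G$, then every run costs $O(\log^7n)\,\OPT$, and every Nash equilibrium reached by improving moves after a run costs $O(\log^8n)\,\OPT$. The constants depend only on the excluded graph.
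\item[(b)] Otherwise $\sup_{G\in\mathcal G}\MPoS(G,n)=\Theta(\sqrt n)$, and for every $n$ there is a game in which every run ends in a Nash equilibrium of cost $\Omega(\sqrt n)\,\OPT$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) the Hadwiger numbers of the graphs in $\mathcal G$ are bounded. We apply Theorem~\ref{thm:main} and the note on the two-phase model. In case (b) they are unbounded. We apply Theorems~\ref{thm:lower} and~\ref{thm:pos}, and Lemma~\ref{lem:rigid} to the rigid game constructed for Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Dependence on the Hadwiger number}

Theorem~\ref{thm:lower} might suggest that both prices are at most $h\log^{O(1)}n$. This fails, even for the best order.

\begin{theorem}\label{thm:superlinear}
For infinitely many $n$, there is a game with $n$ players on a graph of Hadwiger number $O(n^{0.486})$ whose myopic sequential price of stability is at least $\sqrt{n/3}$. In particular, neither price is bounded by $h^{1.02}\log^{O(1)}n$ on all graphs of Hadwiger number $h$.
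\end{theorem}

A matching $\mu$ in a graph $F$ is \emph{induced} if every edge of $F$ between two vertices covered by $\mu$ belongs to $\mu$. We use a construction of Alon et al.~\cite[Theorem~2.21 and the parameters chosen after it]{ams}. For infinitely many $N$, it gives a graph $F$ on $N$ vertices that has at most $N^{1.942}$ non-adjacent pairs, and whose edges are partitioned into at most $N^{1.942}$ induced matchings.

\begin{proof}[Proof of Theorem~\ref{thm:superlinear}]
Take such a graph $F$, and let $n$ be its number of edges. For large $N$ we have $N^2/3\le n\le N^2/2$. Let $G_0$ be the bipartite graph that has the vertices of $F$ on one side and a \emph{hub} for each matching $\mu$ on the other, with $\mu$ joined to the vertices that it covers. Obtain $G$ by subdividing every edge $x\mu$ with a new vertex $x_\mu$. The edge $x_\mu\mu$ costs $1$, and the edge $xx_\mu$ costs $\varepsilon=N^{-2}$. For each edge $xy$ of $F$, lying in the matching $\mu$, there is a player with terminals $x_\mu$ and $y_\mu$. Her designated path is $x_\mu,\mu,y_\mu$, and it costs $2$. These paths are edge-disjoint.

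We check that the game is rigid. Deleting the hubs from $G$ leaves disjoint stars centered at the vertices of $F$, so every $x_\mu$-$y_\mu$ path $Q$ visits a hub. Suppose that it visits exactly one hub $\mu'$. Then $\mu'$ covers both $x$ and $y$. As $\mu'$ is induced, it contains $xy$. Hence $\mu'=\mu$, and $Q$ is the designated path. If $Q$ visits at least two hubs, then it contains at least four edges of cost $1$ and an edge of cost $\varepsilon$, so $c(Q)>4$.

By Lemma~\ref{lem:rigid}, every run costs $2n$. All pairs can be connected by buying the $2n$ edges of cost $\varepsilon$ and the designated paths that correspond to a spanning forest of $F$. Thus $\OPT\le2N$, and the ratio is at least $n/N\ge\sqrt{n/3}$.

It remains to bound the Hadwiger number $h$ of $G$, and we may assume $h\ge4$. Subdividing edges does not create a $K_h$ minor, so $G_0$ has one too. The hubs are pairwise non-adjacent, so at most one branch set consists of a single hub. Keep $h-1$ branch sets that are not of this kind. Every hub $\mu$ in one of them has a neighbor $\pi(\mu)$ in the same branch set.

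For any two of the kept branch sets, choose an edge $\mu y$ of $G_0$ between them, and record the pair $\{\pi(\mu),y\}$. This pair has one vertex in each of the two sets, so all recorded pairs are distinct. Both of its vertices are covered by $\mu$. It is therefore either a non-adjacent pair of $F$, or the unique edge of $\mu$ at $\pi(\mu)$. There is at most one pair of the second kind for each hub. We conclude that $\binom{h-1}{2}\le2N^{1.942}$, and so $h=O(N^{0.971})=O(n^{0.486})$. The last statement of the theorem follows from $1.02\cdot0.486<\frac12$.
\end{proof}

\section{Conclusions}

Scheduling the arrivals gives a constant guarantee in multicast games, but only $\Theta(\sqrt n)$ in general games. With arbitrary pairs the deciding factor is the topology. Myopic play has a polylogarithmic guarantee exactly on the classes of graphs that exclude a fixed minor, and there it needs no scheduling.

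Our bounds leave three gaps. The worst-case myopic sequential price of anarchy lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. The infimum of the exponents $\beta$ for which a bound $h^\beta\log^{O(1)}n$ holds lies between $1.02$ and $2$. Finally, we do not expect the power of the logarithm in Theorem~\ref{thm:main} to be optimal. For the worst order at least one logarithm is needed on planar graphs, but we do not know whether the best order achieves a constant there.

\end{document}
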